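# Damping optimization with one damper – the exact optimal position in the rod/string model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where the best position of a single damper goes when more and more eigenfrequencies are calmed under the total average displacement criterion of Truhar and Veselić. For the whole spectrum this criterion is infinite at every rational position. Our first result is that, for a hinged rod, its minimum is attained exactly at $(5\pm\sqrt5)/10$. If only $s\ge10$ eigenfrequencies are calmed, every optimal position is within $4/s^2$ of one of these points. Our second result is that a small axial tension does not move the whole-spectrum optimum at all. For the string, in contrast, we prove that the optimal position tends to the midpoint, at a distance of exact order $(\log s)^{-1/4}$.

## 1 Introduction

A damper has no effect on a mode that has a node at the point of attachment. The nodes of a string or a rod are dense, so choosing a position becomes more delicate with every mode that has to be calmed.

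To be specific, consider
$$u_{tt}+v\,\delta(x-p)u_t-k_0u_{xx}+a_0u_{xxxx}=0,\qquad 0<x<1,$$
with a damper of viscosity $v>0$ at position $p$. For $a_0>0$, $k_0\ge0$ and $u=u_{xx}=0$ at the ends, this is a hinged rod. For $a_0=0<k_0$ and $u=0$ at the ends, it is a string. Keeping $n$ modes gives
$$\ddot{\mathbf x}+v\,cc^T\dot{\mathbf x}+\Omega^2\mathbf x=0,\qquad c_k=\sqrt2\sin\pi kp,\qquad \omega_k^2=a_0\pi^4k^4+k_0\pi^2k^2,\tag{1}$$
where $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$.

Truhar and Veselić [10] introduced the **total average displacement** criterion for such systems. Using a trace formula of Veselić [11], they studied the limit $n\to\infty$ for a fixed number $s$ of dominant eigenfrequencies. Their computed optimal positions for a chain of masses vary irregularly with $s$. This leads to our question: does the optimal position have a limit as $s\to\infty$, and what is it?

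Tambača and Truhar [9] developed gradient methods for this criterion on strings and observed many local minima. Numerical optimization of $\mathcal H_2$ and $\mathcal H_\infty$ norms for a string with internal damping is treated in [8]. For decay-rate criteria, the midpoint is optimal for a fixed–free string [1], and for a beam at high frequencies [2]. Decay rates of beams are also known to depend on the arithmetic of the position [3]. To our knowledge, the optimal position for the displacement criterion has so far only been computed numerically.

The first result concerns the rod without tension. For the whole spectrum, the optimal position is, up to reflection, exactly
$$p^*=\frac{5-\sqrt5}{10}=[0;3,1,1,1,\dots]=0.2763932\ldots$$
For each finite $s\ge10$, it lies between two explicit convergents of $p^*$.

The second result says that these statements remain true under small tension and for all large $n$, including $s=n$. The reason is that the criterion has a corner at $p^*$.

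The third result shows that the optimal position on a string converges to $1/2$, a point where half of the modes are undamped. Its distance from $1/2$ is of order $(\log s)^{-1/4}$.

The closest results in spirit come from small divisor theory. Balazard and Martin [5] proved that the Brjuno function is minimal at the golden section. Bakhtawar, Carminati and Marmi [4] located minima of its power-law variants and studied their stability. Those functions satisfy functional equations under the Gauss map, whereas our argument rests on convexity between nodes. The grouping of terms by ideals in Section 3.2 follows Beck's treatment of Diophantine sums [6].

Section 2 describes the criterion. Section 3 contains the calculations, with the main theorems in Sections 3.5 and 3.6. Section 4 illustrates them.

By symmetry we take $0<p\le1/2$, and we write
$$d=\tfrac12-p,\qquad S_k=\sin^2\pi kp,\qquad U_k=S_k/S_1,\qquad \varphi=\tfrac{1+\sqrt5}2 .$$
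A star denotes evaluation at $p^*$. Decimal values of explicit expressions are accurate to one unit in the last digit, and constants in inequalities are rounded in the safe direction.

## 2 Optimization criterion

With $\mathbf y=(\Omega\mathbf x,\dot{\mathbf x})$, system (1) becomes $\dot{\mathbf y}=A\mathbf y$. As in [10, Theorem 2], we minimize $\operatorname{trace}X$, where
$$AX+XA^T=-Z,\qquad A=\begin{bmatrix}0&\Omega\\-\Omega&-vcc^T\end{bmatrix},\qquad Z=\operatorname{diag}(\omega_1^{-2},\dots,\omega_s^{-2},0,\dots,0).$$
Up to a constant factor, this is the mean of $\int_0^\infty\sum_{k\le s}x_k^2\,dt$ over all initial data of unit energy.

Put $\lambda_k=\omega_k^2$, $\gamma_k=c_k^2$ and $\Delta_{kj}=1/(\lambda_k-\lambda_j)$. The following formula is stated in [10] with an extra factor $2$ in $a$, which does not affect positions. We include a derivation.

**Proposition 1.** *If all $c_k\ne0$, then $\operatorname{trace}X=a/v+bv$, where*
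$$a=\sum_{k\le s}\frac1{\lambda_k\gamma_k},\qquad
b=\sum_{k\le s}\Bigg[\frac{\gamma_k}{2\lambda_k^2}+\sum_{j\ne k}^n(2\gamma_j+\gamma_k)\Delta_{kj}^2+\frac1{\gamma_k}\bigg(\sum_{j\ne k}^n\gamma_j\Delta_{kj}\bigg)^2\Bigg].\tag{2}$$

*Proof.* The frequencies are simple and no $c_k$ vanishes, so $A$ is stable. In terms of the initial data, write
$$\int_0^\infty\|\mathbf y\|^2dt=\mathbf x^TP\mathbf x+2\mathbf x^TQ\dot{\mathbf x}+\dot{\mathbf x}^TR\dot{\mathbf x},$$
with $P,R$ symmetric. Then $\operatorname{trace}X=\sum_{k\le s}P_{kk}/\lambda_k^2$. Differentiation along solutions gives
$$Q\Omega^2+\Omega^2Q^T=\Omega^2,\qquad Q+Q^T+I=v(Rcc^T+cc^TR),\qquad P=\Omega^2R+vQcc^T.$$
The first two equations yield $Q_{kk}=\frac12$, $v(Rc)_k=1/c_k$ and
$$w_k:=c_k(Qc)_k=\frac{\gamma_k}2+\lambda_k\sum_{j\ne k}(\gamma_j+\gamma_k)\Delta_{kj}.$$
The symmetry of $P$ determines the off-diagonal entries of $R$, and $(Rc)_k$ then determines $R_{kk}$. With $g=\sum_{j\ne k}\gamma_j\Delta_{kj}$ and $e=\sum_{j\ne k}\Delta_{kj}$, we obtain
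$$\frac{P_{kk}}{\lambda_k}=\frac1{v\gamma_k}+v\Big[w_k\Big(\frac1{\lambda_k}+\frac g{\gamma_k}\Big)-\sum_{j\ne k}w_j\Delta_{kj}\Big].$$
Symmetrizing with the identity $\Delta_{jl}(\lambda_j\Delta_{kj}-\lambda_l\Delta_{kl})=\lambda_k\Delta_{kj}\Delta_{kl}$ gives
$$\sum_{j\ne k}w_j\Delta_{kj}=\tfrac32g+\gamma_ke+\lambda_kge-\lambda_k\sum_{j\ne k}(2\gamma_j+\gamma_k)\Delta_{kj}^2 .$$
Substitution proves (2). ∎

The best viscosity is $\sqrt{a/b}$, with trace $2\sqrt{ab}$. An *optimal position* is therefore a minimizer of $ab$, where $ab=+\infty$ if $c_k=0$ for some $k\le s$. For $n=\infty$ or $s=n=\infty$, we define $a$ and $b$ by the series (2).

## 3 Vibrations of rod/string with one damper

### 3.1 Explicit form of the criterion

The Green function of the string has the classical expansion
$$\sum_{j\ge1}\frac{S_j}{j^2-w^2}=\frac{\pi\sin(\pi wp)\sin(\pi w(1-p))}{2w\sin\pi w}.\tag{3}$$
Its Laurent expansion at $w=k$ gives
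$$\sum_{j\ne k}\frac{S_j}{j^2-k^2}=\frac{\pi d\sin2\pi kp}{2k}+\frac{S_k}{4k^2},\tag{4}$$
$$\sum_{j\ne k}\frac{S_j}{(j^2-k^2)^2}=\frac{\pi^2}{4k^2}\Big[(\tfrac14-d^2)(1-2S_k)+\frac{S_k}3\Big]-\frac{\pi d\sin2\pi kp}{4k^3}-\frac{3S_k}{16k^4}.\tag{5}$$

For the rod, let $\tau=k_0/(\pi^2a_0)$ and $\mu_k=k^4+\tau k^2$. Then
$$a=\frac{\alpha}{2a_0\pi^4S_1},\qquad b=\frac{S_1\beta}{a_0^2\pi^8},\qquad \alpha=\sum_{k\le s}\frac1{\mu_kU_k},\qquad \beta=\sum_{j\le n}\rho_jU_j+\sum_{k\le s}T_k,$$
where
$$T_k=\frac{2g_k^2}{S_1S_k},\qquad g_k=\sum_{j\ne k}^n\frac{S_j}{\mu_k-\mu_j},$$
$$\rho_j=\mathbf 1_{j\le s}\Big(\frac1{\mu_j^2}+\sum_{k\ne j}^n\frac2{(\mu_k-\mu_j)^2}\Big)+\sum_{k\ne j}^s\frac4{(\mu_k-\mu_j)^2}.$$
We have to minimize $J=\alpha\beta$.

**Through Theorem 1 we assume $\tau=0$, $n=\infty$ and $10\le s\le\infty$.** Write
$$f_k=\frac1{k^4S_k},\qquad f=\sum_{2\le k\le s}f_k,\qquad\text{so that}\quad\alpha=1+S_1f .$$
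Partial fractions, (4), and (3) at $w=\mathrm ik$ show that $g_k=\pi E_k/(4k^3)$, where
$$E_k=H_k-d\sin2\pi kp-\frac{3S_k}{2\pi k},\qquad H_k=\frac{\cosh\pi k-\cosh2\pi kd}{2\sinh\pi k}.$$
Here $0<H_k<\frac12$, and $H_k$ increases with $p$. Consequently
$$T_k=e_kf_k,\qquad e_k=\frac{2k^4g_k^2}{S_1}=\frac{\pi^2E_k^2}{8k^2S_1},\qquad |E_k|\le\tfrac12+d.\tag{6}$$

To bound $\rho_j$, note that $k^4-j^4\ge4j^3(k-j)$ for $k>j$, while $\frac1{j^4-k^4}\le\frac1{4j^3(j-k)}+\frac3{4j^4}$ for $k<j$. For $j\ge5$, Minkowski's inequality gives
$$\rho_j\le j^{-8}+6j^{-6}\Big[\tfrac1{16}\zeta(2)+\big(\tfrac14\sqrt{\zeta(2)}+0.3\big)^2\Big]\le3j^{-6}.\tag{7}$$

### 3.2 The criterion at the position $p^*$

Put $t_k=g_k^*/S_k^*$. Table 1 lists the values we need. The listed $\rho_k$ vary with $s\ge10$ by less than $10^{-7}$.

| $k$ | $S_k^*$ | $f_k^*$ | $f_k'(p^*)$ | $t_k$ | $\rho_k$ |
|---|---|---|---|---|---|
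| 1 | 0.58254 | | | −0.12180 | 1.02772 |
| 2 | 0.97275 | 0.064251 | 0.1351 | 0.03280 | 0.03212 |
| 3 | 0.26138 | 0.047232 | 1.4966 | 0.07258 | 0.00273 |
| 4 | 0.10603 | 0.036842 | −2.6886 | 0.04041 | 0.00046 |
| 5 | 0.86868 | 0.001842 | −0.0225 | | |
| 6 | 0.77225 | 0.000999 | 0.0205 | | |
| 7 | 0.04143 | 0.010052 | 2.1266 | | |
| 8 | 0.37914 | 0.000644 | −0.0414 | | |
| 9 | 0.99847 | 0.000153 | −0.0003 | | |
| 10 | 0.45629 | 0.000219 | 0.0150 | | |

*Table 1: The first ten modes at $p^*$.*

Let $F_i$ and $L_i$ be the Fibonacci and Lucas numbers, and let $r_i=F_{i-1}/L_i$. Thus
$$r_3=\tfrac14,\quad r_4=\tfrac27,\quad r_5=\tfrac3{11},\quad r_6=\tfrac5{18},\ \dots$$
These are convergents of $p^*$. The fractions $r_{i-1},r_i$ are Farey neighbours with mediant $r_{i+1}$. Binet's formulas give
$$\delta_i:=r_i-p^*=\frac{(-1)^i}{\sqrt5\,\nu_iL_i^2}=\frac{(-1)^i\nu_i}{\sqrt5\,\varphi^{2i}},\qquad \nu_i:=\frac{\varphi^i}{L_i}=\frac1{1+(-1)^i\varphi^{-2i}}.\tag{8}$$
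Set $\kappa=5^{3/2}/\pi^2=1.13281$.

**Proposition 2.** *Let $m\ge5$ and $D_m=\sum_{2\le k<L_m}f_k'(p^*)$. Then*

1. *$\sum_{k\ge L_m}f_k^*\le1.06/L_m^2$;*
2. *$k^2f_k^*\le0.52$ for all $k\ge5$;*
3. *$D_m\ge-1.44$ for even $m$, and $D_m\le1.17$ for odd $m$.*

*Proof.* For $k\ge11$, let $l$ be the integer nearest to $kp^*$, and put $\xi=k\varphi-l\sqrt5$. Its conjugate is $\xi'=-\sqrt5(kp^*-l)$, and $k=\xi+\xi'$. This identifies the integers $k\ge11$ with the set
$$\{\xi\in\mathbb Z[\varphi]:\ \xi+\xi'\ge11,\ |\xi'|<\sqrt5/2\}.$$
Multiplication by $\varphi$ maps this set into itself. It replaces $k$ by $\varphi k-\sqrt5\,\xi'>k$, and it changes the sign of $N=\xi\xi'$.

The set therefore splits into chains $\xi,\varphi\xi,\varphi^2\xi,\dots$, one for each nonzero ideal of the principal ideal domain $\mathbb Z[\varphi]$. The unit ideal gives $\xi=\varphi^i$, $k=L_i$. All other chains have $|N|\ge4$, and summation over these chains gives
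$$\sum N^{-2}=\zeta_{\mathbb Q(\sqrt5)}(2)-1=\frac{2\pi^4}{75\sqrt5}-1<0.1617.$$

For $0<|t|\le\pi/2$, the partial fraction expansions imply
$$0\le\csc^2t-t^{-2}\le0.6,\qquad |\cos t\csc^3t-t^{-3}|\le(2/\pi)^3.\tag{9}$$
Hence
$$f_k^*\le\frac{5\xi^2}{\pi^2N^2k^4}+\frac{0.6}{k^4}.\tag{10}$$

If $k$ is not a Lucas number, then $k\ge12$ and $(\xi/k)^4\le1.43$. The first term of (10) is then at most $B_k:=7.15/(\pi^2N^2\xi^2)$. Summing a geometric series along each chain gives
$$\sum_{k>L_m,\ k\text{ not Lucas}}B_k\le\frac{7.15\cdot0.1617\,\varphi}{\pi^2(L_m-0.12)^2}\le\frac{0.194}{L_m^2}.\tag{11}$$

For $k=L_i$, the first term of (10) is $5\nu_i^2/(\pi^2L_i^2)$. Since $\nu_i\le1.0082$ and $L_{i+1}/L_i\ge29/18$ for $i\ge5$, these terms with $i\ge m$ add up to at most $0.838/L_m^2$. The terms $0.6/k^4$ add at most $0.021/L_m^2$. This proves part 1. Part 2 follows from (10) and Table 1.

For part 3, Table 1 gives $1.040\le D_5\le1.042$. By (9), replacing $f_k'(p^*)$ by $2\kappa/(k\xi')^3$ for all $k\ge11$ causes a total error below $0.008$.

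For non-Lucas $k$, we further replace $2\kappa/(k\xi')^3$ by $2\kappa/N^3$. By the mean value theorem, each error is at most $6\sqrt5B_k$. By (11), their sum is below $0.022$. The terms $2\kappa/N^3$ alternate in sign along a chain, and $k<L_m$ selects an initial segment of it. Their total is thus at most $2\kappa\cdot0.1617/4<0.092$ in modulus.

The Lucas terms, $5\le i<m$, are
$$2\kappa(-1)^i\nu_i^3=2\kappa(-1)^i-2\kappa|\nu_i^3-1|,\qquad\text{where }|\nu_i^3-1|\le3.05\,\varphi^{-2i}.$$
Their sum is at most $0$ for odd $m$, and at least $-2.357$ for even $m$. Adding these contributions proves part 3. ∎

Table 1 and part 1 now give
$$0.162\le f^*\le0.1711,\qquad\sum_{k\ge5}f_k^*\le0.0227,\qquad\sum_{k\ge5,\,k\ne7}f_k^*\le0.0127.\tag{12}$$
We also have $\sum_{k\le4}(\rho_kU_k^*+T_k^*)=1.12125$, where $T_k^*=2t_k^2U_k^*$. By (7), the remaining terms $\rho_jU_j^*$ contribute at most $0.00053$. By (6), $e_k^*\le1.11/k^2$, so the remaining $T_k^*$ contribute at most $0.00044$. Therefore
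$$1.094\le\alpha^*\le1.0997,\qquad1.121\le\beta^*\le1.1223,\qquad J^*<1.2343.\tag{13}$$

### 3.3 Positions outside the interval $(1/4,2/7)$

We will show that
$$J(p)>1.235\qquad\text{for }p\notin(1/4,2/7).\tag{14}$$
We use the following *three-point rule*. If $\Phi$ is convex on an interval and $\Phi(t)\le\Phi(t\pm\varepsilon)$, then
$$\inf\Phi\ge2\Phi(t)-\max\{\Phi(t-\varepsilon),\Phi(t+\varepsilon)\}.$$

With $z=4\cos^2\pi p$, we have
$$U_2=z,\qquad U_3=(z-1)^2,\qquad U_4=z(z-2)^2,\qquad U_5=(z^2-3z+1)^2,$$
$$U_6=z(z-1)^2(z-3)^2,\qquad U_7=(z^3-5z^2+6z-1)^2 .$$
These polynomials have only real roots. So the lower bounds $\alpha_K=\sum_{k\le K}1/(k^4U_k)$ for $\alpha$ are log-convex in $z$ between their poles.

All terms of $g_1$ have the same sign. Keeping two of them gives $\beta\ge\beta_0+T_2+T_3$, where
$$\beta_0(z)=1.0277+0.0321z+0.0027(z-1)^2+2w^2,\qquad w=\frac z{15}+\frac{(z-1)^2}{80}.$$
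The function $\beta_0$ increases on $[0,4]$. On $[1,4]$ we have $w\le0.38$, $\beta_0'\le(\frac12+4w)w'$, $\beta_0''\ge4w'^2$ and $(\frac12+4w)^2\le4\beta_0$. Hence $\beta_0$ is log-convex there.

Next we bound $T_2$ and $T_3$. On $[\frac15,\frac13)$ we have $-2d\cot3\pi p\ge1/(2\pi)$, as one sees by splitting the interval at $\frac14$. So $E_3\ge H_3\ge0.488$, and by (6),
$$T_3\ge\theta(z):=\frac{0.0064}{(4-z)^2(z-1)^2}.$$
On $[\frac27,\frac13]$ we have $E_2\ge0.484+0.072-0.227$ and $S_1S_2\le16/27$. So $T_2\ge0.0035$ there.

Since $J=\infty$ at fractions with denominator at most $7$, six open intervals remain.

- **$0<p<\frac16$.** Here $J\ge\beta_0(3)>1.25$.
- **$\frac16<p<\frac15$.** Here $J\ge\alpha_5(3)\beta_0(2.618)\ge1.0268\cdot1.2047>1.236$.
- **$\frac15<p<\frac14$.** The convex lower bound $\alpha_7(\beta_0+\theta)$ has the values $1.23632,\ 1.23583,\ 1.23599$ at $z=2.30,\ 2.32,\ 2.34$. Hence $J>1.2352$.
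- **$\frac27<p<\frac13$.** The convex lower bound $\alpha_7(\beta_0+\theta+0.0035)$ has the values $1.23800,\ 1.23736,\ 1.23760$ at $z=1.45,\ 1.46,\ 1.47$. Hence $J>1.236$.
- **$\frac13<p<\frac25$.** The function $\alpha_5$ has the values $1.19123,\ 1.19056,\ 1.19169$ at $z=0.55,\ 0.57,\ 0.59$. Hence $J\ge1.189\,\beta_0(0.38)>1.238$.
- **$\frac25<p<\frac12$.** Here $z<0.382$, $\alpha_3$ decreases in $z$, and $U_4,U_5\le1$. So $\alpha\ge1.2$ and $J\ge1.2\,\beta_0(0)>1.236$.

This proves (14).

### 3.4 Positions inside the interval $(1/4,2/7)$

Write $h=p-p^*$. We first show that $f$ increases by an amount proportional to $|h|$ once $p$ has crossed a node of a dominant mode.

**Proposition 3.** *Let $m\ge5$, $L_m\le s$, and let $p$ lie strictly between $r_m$ and $r_{m-2}$. Then*
$$f(p)-f^*\ge\begin{cases}0.91\,h,&h>0,\\0.63\,|h|,&h<0.\end{cases}$$

*Proof.* Note that $h>0$ exactly when $m$ is even. We use the expansion
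$$f_k(p)=\frac1{\pi^2k^6}\sum_{l\in\mathbb Z}\frac1{(p-l/k)^2}.$$
By (8), the summand with $k=L_i$ and $l/k=r_i$ equals $\kappa\nu_i^3|\delta_i|(1-u_i)^{-2}$, where $u_i=h/\delta_i$. If $u_i<1$, it exceeds its tangent at $p^*$ by $\kappa\nu_i^3|h|\psi(u_i)$, where
$$\psi(u)=\frac{(1-u)^{-2}-1-2u}{|u|}=\Big|\frac1{1-u}+\frac1{(1-u)^2}-2\Big|.$$
The function $\psi$ increases with $|u|$ on each of $(-\infty,0]$ and $[0,1)$.

Both $p$ and $p^*$ lie between the Farey neighbours $r_{m-2}$ and $r_{m-1}$. Thus every summand with $k<L_m$ is convex between $p$ and $p^*$. We bound these summands by their tangents, retaining the excess for $r_{m-1},r_{m-2},r_{m-3}$.

Among the summands of $f(p)$ with $k\ge L_m$, we keep only the one belonging to $r_m$. We bound the tail of $f^*$ by Proposition 2. With $\eta=u_m>1$, this gives
$$f(p)-f^*\ge D_mh+|h|\,\Gamma,$$
$$\Gamma=\frac{\kappa\nu_m^3}{\eta(\eta-1)^2}-\frac{1.06\sqrt5\,\nu_m}\eta+\sum_{j=1}^3\kappa\nu_{m-j}^3\,\psi\Big(\frac{(-1)^j\nu_m\eta}{\varphi^{2j}\nu_{m-j}}\Big).\tag{15}$$

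The $\nu_i$ decrease to $1$ along odd indices and increase to $1$ along even indices, with
$$\nu_3=1.05902,\qquad\nu_4=0.97916,\qquad\nu_5=1.00820,\qquad\nu_6=0.99690.$$
For even $m$, the quantity $\eta(\Gamma-2.35)$ is therefore at least
$$\frac{1.122}{(\eta-1)^2}-2.371+\eta\big[1.132\,\psi(-0.377\eta)+1.063\,\psi(0.1458\eta)+1.132\,\psi(-0.052\eta)-2.35\big].$$
This function is convex on $(1,1/0.1458)$, which contains $\eta$ because $u_{m-2}<1$. Its values at $1.80,\ 1.85,\ 1.90$ are $0.0833,\ 0.0449,\ 0.0484$. By the three-point rule it is positive, so $\Gamma\ge2.35$.

For odd $m$, the quantity $\eta(\Gamma-1.8)$ is at least the convex function
$$\frac{1.132}{(\eta-1)^2}-2.39+\eta\big[1.063\,\psi(-0.381\eta)+1.132\,\psi(0.137\eta)-1.8\big].$$
Its values at $1.8,\ 1.9,\ 2.0$ are $0.376,\ 0.313,\ 0.388$. Hence $\Gamma\ge1.8$. Part 3 of Proposition 2 finishes the proof. ∎

**Proposition 4.** *For $1/4<p<2/7$,*
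$$\beta(p)-\beta^*\ge\begin{cases}-1.01\,h,&h>0,\\0.55\,|h|,&h<0.\end{cases}$$

*Proof.* For $k\le4$ we use $T_k\ge4t_kg_k/S_1-2t_k^2U_k$, which is an equality at $p^*$. This gives
$$\sum_j\rho_jU_j+\sum_{k\le4}T_k\ge\sum_jW_jU_j,\qquad W_j=\rho_j-2t_j^2\,\mathbf 1_{j\le4}+\sum_{k\le4,\ k\ne j}\frac{4t_k}{k^4-j^4},$$
again with equality at $p^*$. The term $j=1$ is constant.

*The terms $j=2,3,4$.* We find $W_2=0.06759$, $W_3=-0.00281$ and $W_4=-0.00310$. For $1.55\le z\le2$, the $z$-derivative of these three terms is
$$W_2+2W_3(z-1)+W_4(z-2)(3z-2)\in[0.061,\,0.0683].$$
Moreover, $-dz/dp=4\pi\sin2\pi p$ is at most $12.4$ on $[p^*,\frac27]$ and at least $12.39$ on $[\frac14,p^*]$. So these terms lose at most $0.847h$ for $h>0$, and gain at least $0.755|h|$ for $h<0$.

*The terms $j\ge5$.* Table 1 gives $0\le\sum_{k\le4}t_k/(1-k^4/j^4)\le0.065$. With (7), this implies $|W_j|\le0.26j^{-4}$. Since $|U_j'|\le2\pi j+4\pi$, these terms change by at most $0.052|h|$.

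*The terms $T_k$ with $k\ge5$.* On our interval, $S_1\ge\frac12$, $|E_k|\le\frac34$ and $0\le H_k'\le0.01$. Hence
$$|E_k'|=|H_k'-\tfrac12\sin2\pi kp-2\pi kd\cos2\pi kp|\le1.68k,$$
and (6) gives $|e_k'|\le1.6$. The inequality $|\sin\pi kp|\le|\sin\pi kp^*|+\pi k|h|$ and the convexity of $t^{-2}$ give
$$f_k(p)\ge f_k^*-2\pi k^3(f_k^*)^{3/2}|h|\ge f_k^*(1-4.54k^2|h|),$$
where we used part 2 of Proposition 2. Both $e_k$ and $f_k$ are nonnegative, and $e_k^*\le1.11/k^2$. Therefore
$$T_k(p)\ge T_k^*-(1.6+5.04)f_k^*|h|.$$
For $h>0$ and $k=7$, the constant $5.04$ can be omitted, because $f_7$ increases on $[p^*,\frac27)$. By (12), the total loss is at most $0.101h$ for $h>0$, and at most $0.151|h|$ for $h<0$.

Adding the three contributions proves the claim. ∎

### 3.5 Optimal position of one damper for the rod

These estimates lead to the main result.

**Theorem 1.** *Consider the rod with $k_0=0$ and $n=\infty$.*

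*(a) For $s=\infty$, the unique optimal position in $(0,\frac12]$ is $p^*=(5-\sqrt5)/10$.*

*(b) If $s\ge10$ and $L_i\le s<L_{i+1}$, then an optimal position exists, and every optimal position in $(0,\frac12]$ lies strictly between $r_{i-1}$ and $r_i$. In particular, its distance from $p^*$ is less than $4/s^2$.*

*Proof.* By (13) and (14), only $p\in(\frac14,\frac27)$ need be considered. Let $p$ be as in Proposition 3, and write
$$\alpha-\alpha^*=S_1(f-f^*)+(S_1-S_1^*)f^*.$$

If $h>0$, then $h<0.0094$. Also $S_1\ge0.5825$ and $S_1'\ge3.06$ on $[p^*,p]$. Proposition 3 and (12) give $\alpha-\alpha^*\ge1.02h$. By Proposition 4 and (13),
$$J-J^*\ge h\big[1.02(\beta^*-1.01h)-1.01\alpha^*\big]\ge0.02h.\tag{16}$$

If $h<0$, then $|h|<0.027$, $S_1\ge\frac12$ and $S_1'\le\pi$. So $\alpha-\alpha^*\ge-0.23|h|$, and
$$J-J^*\ge|h|\big[0.55(\alpha^*-0.23|h|)-0.23\beta^*\big]\ge0.3|h|.\tag{17}$$

Furthermore, $J(r_m)=\infty$ whenever $L_m\le s$. For $s=\infty$, this covers all $p\ne p^*$ and proves (a).

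In case (b), it covers all $p$ outside the open interval between $r_{i-1}$ and $r_i$. On that interval $J$ is continuous and tends to infinity at the ends, so its minimum is attained. Finally, $s<\varphi^{i+1}$ and (8) give $|\delta_i|<|\delta_{i-1}|<4/s^2$. ∎

A smooth minimum generally moves under perturbation. The bounds (16) and (17) are linear in $|h|$, and this keeps the present minimum in place.

**Theorem 2.** *There are $\tau_0>0$ and $n_0$ such that statements (a) and (b) of Theorem 1 hold whenever*
$$0\le\frac{k_0}{\pi^2a_0}\le\tau_0,\qquad n_0\le n\le\infty,\qquad10\le s\le n.$$
*In particular, for the finite system (1) with all modes dominant, every optimal position in $(0,\frac12]$ is within $4/n^2$ of $p^*$.*

*Proof.* Below, $o(1)$ refers to $(\tau,1/n)\to(0,0)$, uniformly in $s$, $m$ and $p$. The letter $C$ denotes absolute constants.

In $\alpha$, each $f_k$ acquires the weight $k^4/\mu_k\in[1-\tau/k^2,1]$. In the proof of Proposition 3, this changes $D_m$ by at most $\tau\sum_k|f_k'(p^*)|/k^2$. That is $O(\tau)$, since $|f_k'(p^*)|\le2\pi(k^2f_k^*)^{3/2}$ is bounded. The positive terms of (15) are multiplied by at least $1-\tau$. The negative term remains a valid bound and has modulus at most $2.39$. Thus Proposition 3 holds with its constants changed by $o(1)$.

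For $\beta$, we use
$$|\mu_k-\mu_j|\ge|k^4-j^4|\ge|k-j|(k^3+j^3).$$
It follows that (7) still holds, that each $\rho_j$ changes by $o(1)$, and that each fixed $g_k$ converges in $C^1$ to its unperturbed value. For $k\ge2$, it also follows that
$$|g_k|\le Ck^{-3}\log k,\qquad|g_k'|\le Ck^{-2}\log k.$$

Define $t_k$, $W_j$ and $e_k=2k^4g_k^2/S_1$ from the perturbed quantities. Then $|W_j|\le Cj^{-4}$, and $k^2e_k+|e_k'|\le C\log^2k$ on $[\frac14,\frac27]$. So the series estimated in Proposition 4 and in (13) are dominated by $C\sum j^{-3}$ and $C\sum f_k^*\log^2k$. The latter converges by Proposition 2. By dominated convergence, the constants in Proposition 4 and (13) change by $o(1)$.

Section 3.3 uses only $\alpha_7$, the coefficients $\rho_1,\rho_2,\rho_3$, two terms of $g_1$, and positive lower bounds for $g_2,g_3$ on fixed intervals. Each of these bounds is multiplied by $1+o(1)$, so (14) holds with $1.235+o(1)$.

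The gap between (13) and (14), and the positive slopes in (16) and (17), therefore persist. ∎

### 3.6 Optimal position of one damper for the string

Now let $a_0=0$ and $n=\infty$, and normalize $\lambda_k=k^2$. Insert (4), (5) and
$$\sum_{j\ne k}\frac1{(j^2-k^2)^2}=\frac{\pi^2}{12k^2}-\frac{11}{16k^4}$$
into (2). The result is $b=\pi^2\sum_{k\le s}b_k/k^2$, where
$$b_k(p)=\frac14+d^2-\frac{d\sin2\pi kp}{2\pi k}-\frac{S_k}{\pi^2k^2}.$$
With $t=\pi kd$, this gives
$$b_k(p)-b_k(\tfrac12)=d^2\Big[1+(-1)^k\frac{\sin t}t\Big(\cos t-\frac{\sin t}t\Big)\Big].$$
The second term in the bracket has modulus at most $t^2/3$, and also at most $1/(2t)+1/t^2$. Splitting at $t=\pi/2$ shows that its modulus is below $5/6$. Moreover, $\frac14-\pi^{-2}\le b_k(\frac12)\le\frac14$.

Let $\|\cdot\|$ denote the distance to the nearest integer. By (9), up to a factor independent of $p$, the product $ab$ equals
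$$\big(\mathcal A_s(p)+O(1)\big)(1+\vartheta d^2),\qquad\mathcal A_s(p)=\sum_{1\le k\le s}\frac1{k^2\|kp\|^2},\tag{18}$$
where $\vartheta=\vartheta(p,s)$ lies between two positive absolute constants.

For real $s>0$, put $M(s)=\min_x\mathcal A_s(x)$. The order $M(s)\asymp\log s$ is known (see [6, 7]) and is quickly recovered. If $q_i$ are the distinct convergent denominators of an irrational $x$, then
$$\mathcal A_s(x)\ge\sum_{q_i\le s}(q_{i+1}/q_i)^2\ge2\log s,$$
and this extends to rational $x$ by continuity. Part 1 of Proposition 2 gives $\mathcal A_s(p^*)=O(\log s)$.

The next statement measures the cost of moving towards the midpoint.

**Proposition 5.** *Let $s\ge2$, and write $p_Q=\frac12-\frac1{2Q}$. For every $Q\ge3$,*
$$\mathcal A_s(p_Q)\ge M\Big(\frac{s-1}Q\Big)+\frac{Q^2}4-O\big(\sqrt{M(s)}\big).\tag{19}$$
*For every $Q_0\ge3$, there is $Q\in[Q_0,Q_0+2)$ with*
$$M(s)\le\mathcal A_s(p_Q)\le M\Big(\frac{s+1}{Q_0}\Big)+O\big(Q_0^2+\sqrt{M(s)}\big).\tag{20}$$

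*Proof.* Put $x=(Q-1)/2$. For integers $k,l$ and $j=k-2l$, we have
$$y:=jx-l=Q(kp_Q-l),\qquad k=Qj-2y.$$
This matches the $k\ge1$ with $\|kp_Q\|<1/(2Q)$ bijectively with the $j\ge1$ with $\|jx\|<1/2$. Matched indices satisfy $|k-Qj|<1$ and
$$\Big|\frac1{k\|kp_Q\|}-\frac1{j\|jx\|}\Big|=\frac2{kj}\le\frac3{Qj^2},$$
unless both terms are infinite. So the square roots of corresponding matched sums differ by at most $4/Q$.

The unmatched $j$ contribute at most $4\zeta(2)$. The unmatched $k$ contribute at most $4\zeta(2)Q^2$, and among them $k=2$ contributes $Q^2/4$. Every matched $j\le(s-1)/Q$ has $k\le s$, and (19) follows.

Every matched $k\le s$ has $j\le(s+1)/Q_0$. To obtain (20), choose $Q$ so that $x$ is congruent modulo $1$ to a minimizer of $\mathcal A_{(s+1)/Q_0}$. ∎

**Theorem 3.** *There are constants $C_1,C_2>0$ such that, for all large $s$, every optimal position $p_s$ for the string with $n=\infty$ satisfies*
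$$C_1(\log s)^{-1/4}\le\big|p_s-\tfrac12\big|\le C_2(\log s)^{-1/4}.$$

*Proof.* Write $M=M(s)$. Taking $Q_0=M^{1/4}$ in (20) shows that the minimum of (18) is at most $M+O(\sqrt M)$. Since $\mathcal A_s\ge M$, an optimal position satisfies
$$d^2=O(M^{-1/2}),\qquad\mathcal A_s(p_s)\le M+O(\sqrt M).\tag{21}$$
The first estimate is the upper bound.

For the lower bound, write $p_s=p_Q$. By (21), $Q=1/(2d)\to\infty$. The term $k=2$ shows that $Q^2=O(\log s)$. Apply (20) twice in succession with $Q_0=2\sqrt Q$. For large $s$ the resulting argument of $M$ is at most $(s-1)/Q$, so
$$M\le M\Big(\frac{s-1}Q\Big)+O(Q+\sqrt M).$$
Together with (19) and (21), this gives $Q^2=O(Q+\sqrt M)$. Hence $Q=O(M^{1/4})$, which is the lower bound. ∎

## 4 Numerical illustration of the main results

For the rod without tension, Theorem 1 reduces the search for the optimal position to a single interval between adjacent nodes. Table 2 lists some of these intervals.

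| $s$ | interval | decimal endpoints |
|---|---|---|
| 10 | $(1/4,\ 2/7)$ | 0.250000, 0.285714 |
| 20 | $(3/11,\ 5/18)$ | 0.272727, 0.277778 |
| 50 | $(8/29,\ 13/47)$ | 0.275862, 0.276596 |
| 100 | $(21/76,\ 13/47)$ | 0.276316, 0.276596 |
| 1000 | $(144/521,\ 233/843)$ | 0.276392, 0.276394 |

*Table 2: Enclosures of the optimal position for the rod.*

For the whole spectrum, (13) also encloses the optimal viscosity:
$$11.8\sqrt{a_0}<v_{\rm opt}=\frac{\pi^2}{S_1^*}\sqrt{\frac{a_0\alpha^*}{2\beta^*}}<11.9\sqrt{a_0}.$$

For long chains approximating the string, [10] reports the positions $0.424,\ 0.417,\ 0.381,\ 0.382,\ 0.42$ for $s=5,10,20,50,100$. These data show no trend towards $1/2$. That is consistent with Theorem 3, since $(\log s)^{-1/4}$ is halved only when $s$ is replaced by $s^{16}$.

## 5 Conclusion and outlook

Under the total average displacement criterion, the rod and the string behave very differently as more modes are calmed. On the rod, the optimal position converges at rate $s^{-2}$ to $(5-\sqrt5)/10$, and this limit is unchanged by small tension. On the string, it drifts to the midpoint at rate $(\log s)^{-1/4}$.

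**Conjectures and future work:**

**1.** Theorem 2 does not give values for $\tau_0$ and $n_0$. We conjecture that, for almost every $\tau\ge0$, the whole-spectrum optimum is a quadratic irrational that is locally constant in $\tau$.

**2.** It remains open whether $(\log s)^{1/4}|p_s-\frac12|$ converges for the string.

**3.** It would be interesting to know whether exact optimal positions of this kind occur for other boundary conditions or for several dampers.
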